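# Estimating Kemeny's Constant of a Reversible Markov Chain with Nearly Optimal Rounds and Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local Monte Carlo algorithms for Kemeny's constant follow random walks for about a relaxation time, one step after another. For relative error $\epsilon$ and relaxation time $T$, the guarantee of Li, Huang and Lee (KDD 2021) amounts to $\tilde O(T)$ sequential rounds of access to the graph and $\tilde O(T^3/\epsilon^2)$ queries and work. We give an algorithm that uses $\tilde O(\sqrt T)$ rounds, $\tilde O(T/\epsilon^2)$ node queries and $\tilde O(T^{3/2}/\epsilon^2)$ work. It applies to every irreducible reversible chain for which an upper bound $T$ on the relaxation time is given. A query to a node returns its stationary weight, up to a common factor, and a batch of sampled transitions, each of which is charged to the work. The bounds do not depend on the number $n$ of nodes, the degrees or the weights. On sufficiently large weighted graphs, the number of queries is optimal up to logarithmic factors, and so is the number of rounds among algorithms that make $o(\sqrt n)$ queries.

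**KEYWORDS:** Kemeny's constant; reversible Markov chain; Monte Carlo algorithm; round complexity

## 1 INTRODUCTION

Kemeny's constant $\mathcal K$ is the expected time that a Markov chain needs to reach a target drawn from its stationary distribution. It is a standard measure of how well a network is connected. Since exact evaluation is too expensive on large graphs, it has been approximated with Laplacian solvers [18], random spanning trees [12, 14, 16] and truncated random walks [13, 16, 17].

Truncated walks need to see only a small part of the graph. The main theorem of Li, Huang and Lee [13, Theorem 2] shows that $\mathcal K$ can be estimated by counting the returns of independent walks to their starting nodes. Different walks can run in parallel, but each step of a walk has to wait for the preceding one. The number of sequential accesses to the graph therefore grows linearly with the relaxation time, however many processors are available. The later refinements [16, 17] also simulate their walks step by step.

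In this paper, we reduce this dependence to a square root and lower the total cost at the same time. We assume a reversible chain, a known bound $T$ on its relaxation time, and access to unnormalized stationary weights, which are the degrees for a simple random walk. Our contributions are as follows.

- First, we show how to advance a reversible walk through many steps in few rounds. Auxiliary walkers fetch transitions ahead of it, and a bound on their collisions controls how often it has to wait.
- Second, we construct an $(\epsilon,\delta)$-approximation of $\mathcal K$ that, for constant $\delta$, uses $\tilde O(\sqrt T)$ rounds, $\tilde O(T/\epsilon^2)$ queries and $\tilde O(T^{3/2}/\epsilon^2)$ work (Theorem 1).
- Third, we give a variant whose entire computation takes $\tilde O(\sqrt T)$ parallel time on $(T/\epsilon)^{O(1)}$ processors (Theorem 3).
- Finally, we prove lower bounds on large weighted graphs. Any algorithm needs $\Omega(T/\epsilon^2)$ queries, and any algorithm with $o(\sqrt n)$ queries needs $\Omega(\sqrt T\log(1/\epsilon))$ rounds (Theorems 4 and 5).

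## 2 PRELIMINARIES

In this section, we fix the notation and the cost model.

Let $\mathbf P$ be an irreducible reversible transition matrix on $V=\{1,\dots,n\}$, with $n\ge2$. Let $d_u>0$ be proportional to the stationary probability of $u$, and put $\mathbf D=\operatorname{diag}(d_u)$. Then $\mathbf W=\mathbf D\mathbf P$ is the symmetric weight matrix of a graph, possibly with self-loops. Write $0=\sigma_1<\sigma_2\le\dots\le\sigma_n\le2$ for the eigenvalues of $\mathbf I-\mathbf P$. It is well known [1] that

$$\mathcal K=\sum_{i=2}^n\frac1{\sigma_i}.$$

We are given a number $T\ge\max\{1,1/\sigma_2\}$. One valid choice is $T=1/(1-\lambda_*)$, where $\lambda_*$ is the second largest eigenvalue modulus used in [13]. Since $(n-1)/2\le\mathcal K\le nT$, the ratio

$$\beta:=nT/\mathcal K$$

lies in $[1,4T]$.

A *query* names a node $u$ and an integer $k\ge1$. It returns $d_u$ and $k$ independent draws from $\mathbf P(u,\cdot)$. Reading row $u$ of $\mathbf W$ once is enough to answer it. A *round* is a set of queries that are all chosen before any of them is answered. The *work* counts all draws and all other operations, with unit cost for real arithmetic and for generating a uniform number or node.

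The notation $\tilde O$ hides powers of $\log(T/\epsilon)$. In statements about the auxiliary parameters $\gamma$ and $\eta$, it hides powers of $\log(1/(\gamma\eta))$. It never hides a dependence on $n$, $\delta$ or the weights.

## 3 THE STATE-OF-THE-ART ALGORITHMS

In this section, we review earlier guarantees and the ideas on which we build.

Li et al. [13] estimate $\operatorname{tr}(\mathbf P^k)$ from the returns of $r$ walks of length $l$ with uniform starts. Such moment estimates also appear in [6]. They obtain additive error $\Delta$ with probability $1-\delta$ when

$$l\ge\frac{\log\big(\Delta(1-\lambda_*)/(2n)\big)}{\log\lambda_*}-1,\qquad r\ge\frac{2n^2l^2}{\Delta^2}\log\frac{2l}{\delta}.$$

This takes $l$ rounds and $rl$ queries. For $\Delta=\epsilon\mathcal K$, $T=1/(1-\lambda_*)$ and constant $\delta$, we get $l=\tilde O(T)$ and $rl=\tilde O(T\beta^2/\epsilon^2)$.

Xia and Zhang refine this approach in RefinedMC [16] and ImprovedMC [17]. The latter also treats directed graphs, and its stated running time is $O(\epsilon^{-3}l^4n^{1/2}\log^{3/2}n)$ with $l=\tilde O(T)$. The solver and spanning-tree methods [12, 14, 16, 18] process every node. Table 1 compares the bounds that are independent of $n$.

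**Table 1: Worst-case costs for relative error $\epsilon$ and a small constant $\delta$.**

| | Rounds | Queries | Work |
|---|---|---|---|
| Li et al. [13] | $\tilde O(T)$ | $\tilde O(T^3/\epsilon^2)$ | $\tilde O(T^3/\epsilon^2)$ |
| Theorem 1 | $\tilde O(\sqrt T)$ | $\tilde O(T/\epsilon^2)$ | $\tilde O(T^{3/2}/\epsilon^2)$ |
| Theorems 4 and 5 (large $n$) | $\Omega(\sqrt T\log\frac1\epsilon)$, given $o(\sqrt n)$ queries | $\Omega(T/\epsilon^2)$ | $\Omega(T/\epsilon^2)$ |

The scale $\sqrt T$ is suggested by the Carne–Varopoulos bound on the displacement of a reversible walk [5]. The closest algorithmic result that we know is due to Cui, Wei and Yang [8]. They approximate a PageRank vector with teleportation probability $\alpha$ using $\tilde O(1/\sqrt\alpha)$ expansions of an active set. Their method reads whole adjacency lists of an unweighted graph and solves linear systems, and its error scales with the degrees. Distributed and massively parallel algorithms save rounds by stitching short walks prepared throughout the graph [9, 11], so their total cost grows with $n$.

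Several of our tools have precedents. Prefetching is used for Metropolis chains in [4]. Coppersmith, Tetali and Winkler [7] analyze two adaptively scheduled walks through a potential function. Intersections of independent walks are used to estimate graph parameters in [2]. The randomized telescoping sum in Section 4.3 follows Rhee and Glynn [15].

## 4 MONTE CARLO ALGORITHM WITH PREFETCHING

In this section, we prove our main result.

**Theorem 1.** *Let $\mathbf P$ be irreducible and reversible. Given $T\ge\max\{1,1/\sigma_2\}$, $\epsilon,\delta\in(0,1/2)$ and the queries of Section 2, one can compute $\hat{\mathcal K}$ such that*

$$\mathbb P\{|\hat{\mathcal K}-\mathcal K|>\epsilon\mathcal K\}\le\delta .$$

*Every run uses $\tilde O(\sqrt T)$ rounds, $\tilde O(T\epsilon^{-2}\log(1/\delta))$ queries and $\tilde O(T^{3/2}\epsilon^{-2}\log(1/\delta))$ work. With probability at least $1-\delta$, the run uses only $\tilde O(\beta\epsilon^{-2}\log(1/\delta))$ queries and $\tilde O(T\sqrt\beta\,\epsilon^{-2}\log(1/\delta))$ work.*

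Thus, on each individual chain, the factor $T\beta^2$ in the work of [13] becomes $T\sqrt\beta$. We first give the mathematical framework, then the simulation procedure and the estimator, and finally the complete algorithm.

### 4.1 Mathematical Framework

We will recover $\mathcal K$ from a few values of

$$F(\gamma):=\sum_{i=1}^n\frac1{\sigma_i+\gamma}.$$

Fix $\gamma\in(0,1]$ and write $F=F(\gamma)$. Note that $n/3\le F\le n/\gamma$. For $\mu\ge0$, define

$$c_u:=(1+\gamma)d_u+\mu,\qquad \mathbf M_\mu:=\operatorname{diag}(c_u)-\mathbf W,\qquad g(u,v):=(\mathbf M_\mu^{-1})_{uv}.$$

The function $g$ is symmetric, $\mathbf M_\mu=\mathbf M_0+\mu\mathbf I$, and $\mathbf M_0\succeq\gamma\mathbf D$. The numbers $z_u:=d_u(\mathbf M_0^{-1})_{uu}$ satisfy $0<z_u\le1/\gamma$ and $\sum_u z_u=F$.

Put $\psi_v(\mu):=\sum_u d_u\,g(v,u)^2$. From $\mathbf M_0^{-1}=\int_0^\infty\mathbf M_\mu^{-2}\,d\mu$, we obtain

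$$F=\sum_{v}\int_0^\infty\psi_v(\mu)\,d\mu. \tag{1}$$

Moreover, $\psi_v(\mu)\le\gamma^{-1}(\mathbf M_0\mathbf M_\mu^{-2})_{vv}$. Since $x/(x+\mu)^2\le\min\{1/x,\,x/\mu^2\}$ for $x>0$, it follows that

$$\psi_v(\mu)\le\min\left\{\frac{z_v}{\gamma d_v},\ \frac{2d_v}{\gamma\mu^2}\right\}. \tag{2}$$

We interpret $g$ through a *killed walk*. In one *turn* at $u$, the walker moves according to $\mathbf P(u,\cdot)$ with probability $d_u/c_u$, and dies otherwise. Its transition matrix is $\mathbf Q=\operatorname{diag}(c_u)^{-1}\mathbf W$. Each turn kills it with probability at least $\gamma/2$, so its total number of turns $\zeta$ satisfies $\mathbb E\zeta\le2/\gamma$ and $\mathbb E\zeta^4\le384/\gamma^4$. We set $g=0$ when either argument is the dead state.

Since $(\mathbf I-\mathbf Q)^{-1}=\mathbf M_\mu^{-1}\operatorname{diag}(c_u)$, a walker started at $v$ takes $c_u\,g(v,u)$ turns at $u$ in expectation. In particular, $g\ge0$. We have

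$$\sum_u(\gamma d_u+\mu)\,g(v,u)=1,\qquad \sum_u c_u\,g(v,u)\le\frac2\gamma,\qquad c_u\,g(u,u)\le2z_u. \tag{3}$$

The first relation follows from the row sums of $\mathbf M_\mu$, and the second is the bound on $\mathbb E\zeta$. The third holds because $\mathbf Q$ decreases entrywise in $\mu$, and $c_u\,g(u,u)=(1+\gamma)z_u$ at $\mu=0$. The definition of $g$ also gives

$$\sum_w Q_{uw}\,g(w,y)=g(u,y)-\mathbb 1\{u=y\}/c_u. \tag{4}$$

The *local time* $\ell(u)$ is the number of turns at $u$ divided by $c_u$. For any initial distribution, the Markov property at the earlier of two turns yields

$$\mathbb E[\ell(u)\ell(u')]\le\big(\mathbb E\ell(u)+\mathbb E\ell(u')\big)\,g(u,u'). \tag{5}$$

If $\ell$ and $\ell'$ belong to two independent walks from $v$, then

$$Y:=\mu\sum_u d_u\,\ell(u)\ell'(u)\quad\text{satisfies}\quad\mathbb EY=\mu\,\psi_v(\mu). \tag{6}$$

Equations (1) and (6) suggest sampling $v$ uniformly and $\mu$ on a logarithmic scale.

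### 4.2 Advancing a Walk in Few Rounds

Fix an accuracy $\eta\in(0,1/2]$. Let $\rho=2^L$ be the least power of two with $\rho\ge(144/(\gamma\eta))^2$. For $\mu>0$ and an integer scale $1\le s\le\rho$, put

$$p:=\lceil s\sqrt\gamma\,\rceil,\qquad R:=\big\lceil24L^{3/2}\min\{s,\gamma^{-1/2}\}\big\rceil .$$

Algorithm 1 runs $p$ killed walkers, which share a buffer of unused draws at each node. Every turn consumes one draw, even if the walker dies.

> **Algorithm 1: Epoch$(w,s)$**
>
> 1. Place $p$ walkers at $w$, with all buffers empty. Choose one walker uniformly as the *leader*.
> 2. For rounds $t=1,\dots,R$:
>    - (a) Let $N_t(u)$ be the number of live walkers at $u$. Query each $u$ with $N_t(u)\ge1$. Request $N_t(u)$ draws plus as many as have already been fetched at $u$ in this epoch.
>    - (b) If $p=1$ and the queried node has $d_u>\mu s/\gamma$, go to line 3.
>    - (c) In order of index, let every live walker take one turn.
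>    - (d) In order of index, let every live walker continue until it dies or stands at an empty buffer.
> 3. Return the turns taken by the leader.

A draw is inspected only when it is used, and it is used only once. The choice of the next walker to move depends only on earlier turns. We may therefore realize an epoch by drawing $p$ independent complete trajectories and revealing them turn by turn. This process does not depend on which walker is the leader.

At the start of a round, every live walker stands at an empty buffer. Hence the number of draws fetched is at most twice the number of turns, plus one if line 2(b) applies.

Let $k_u$ be the number of rounds in which $u$ is queried. The total fetched at $u$ at least doubles with each query, so $2^{k_u-1}$ is at most the sum of the $p$ lifetimes. By Jensen's inequality,

$$\mathbb Ek_u\le1+\log_2(2p/\gamma)\le2L. \tag{7}$$

This controls the occasions on which a walker waits alone. The next lemma controls those on which several walkers wait together.

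**Lemma 1.** *Let $p\ge2$, $\theta>0$ and $U=\{u:g(w,u)\le\theta\}$. Then*

$$\mathbb E\sum_{t}\sum_{u\in U}\frac{N_t(u)(N_t(u)-1)}{c_u}\le p^2\theta .$$

*Proof.* Fix two distinct walkers. Reveal in advance the trajectory of each up to its first visit to $U$, or up to its death if it never visits $U$. Define its *virtual position* to be the endpoint of this prefix until the epoch has executed the whole prefix, and its actual position afterwards. Let $\Psi$ be the value of $g$ at the two virtual positions.

The two prefixes are independent. Suppose that the first ends at $y\in U$. By (4), $g(\cdot,y)$ is a nonnegative supermartingale along the second trajectory. Its expected value at the end of the second prefix is thus at most $g(w,y)\le\theta$. So the initial value of $\Psi$ has mean at most $\theta$.

The value $\Psi$ can change only when one of the two walkers takes a turn beyond its prefix. By the strong Markov property, such a turn is a fresh step of the killed walk. By (4), the conditional expected change of $\Psi$ is $-1/c_u$ if both virtual positions equal a node $u$, and zero otherwise. Since $\Psi\ge0$, the expected sum of these decrements is at most $\theta$.

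Suppose that both walkers are at $u\in U$ at the start of a round. Then both have completed their prefixes, and the first of them to take its turn in line 2(c) incurs a decrement $1/c_u$. Summing over ordered pairs of walkers proves the lemma. ∎

**Lemma 2.** *Let $A\subseteq V$ satisfy $|A|\le s$ and $d_u\le\mu s/\gamma$ for all $u\in A$. For $w\in A$, with probability at least $1/2$ the leader of Epoch$(w,s)$ dies or reaches a node outside $A$.*

*Proof.* Let $H$ count the rounds at whose start the leader is alive and in $A$. If the leader neither dies nor leaves $A$, then $H=R$. By Markov's inequality, it suffices to show $\mathbb EH\le R/2$.

If $p=1$, then $s\le\gamma^{-1/2}$, and (7) gives $\mathbb EH\le2Ls\le R/2$.

Now let $p\ge2$, so that $s>\gamma^{-1/2}$. Since the leader is uniform,

$$\mathbb EH=\frac1p\,\mathbb E\sum_t\sum_{u\in A}N_t(u).$$

Each walker counted in $N_t(u)$ takes a turn at $u$ in round $t$. Thus the nodes of $A$ with $c_u\,g(w,u)\le1/s$ contribute at most $1$ to $\mathbb EH$.

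On $A$ we have $c_u\le3\mu s/\gamma$. Together with (3), this shows that the remaining nodes satisfy

$$\frac{\gamma}{3\mu s^2}<g(w,u)\le\frac1\mu .$$

Partition them into at most $1+\log_2(3s^2/\gamma)\le3L$ bands $B$, on each of which $\theta/2<g(w,u)\le\theta$ for some $\theta$. By (3), $\sum_{u\in B}c_u\le4/(\gamma\theta)$. The Cauchy–Schwarz inequality, Lemma 1 and (7) give

$$\mathbb E\sum_t\sum_{u\in B}\sqrt{N_t(u)(N_t(u)-1)}\le\big(p^2\theta\big)^{1/2}\Big(\sum_{u\in B}c_u\,\mathbb Ek_u\Big)^{1/2}\le p\sqrt{8L/\gamma}.$$

Every integer $N\ge0$ satisfies $N\le\mathbb 1\{N\ge1\}+\sqrt{N(N-1)}$. Using (7) for the indicators, we conclude that

$$\mathbb EH\le1+\frac{2Ls}{p}+3L\sqrt{8L/\gamma}\le12L^{3/2}\gamma^{-1/2}\le R/2. \qquad∎$$

Note that Algorithm 1 does not need to know $A$.

### 4.3 The Estimator

Algorithm 2 advances two walks at increasing scales and stops at a random scale.

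> **Algorithm 2: One sample**
>
> 1. Choose $v\in V$ and $\xi\in[-1,1]$ uniformly, and set $\mu=d_v\rho^{\xi}$.
> 2. Independently choose $I\in\{0,\dots,L\}$ with $\mathbb P\{I\ge j\}=2^{-j}$.
> 3. Start two killed walks at $v$. For stages $j=0,\dots,I$:
>    - (a) Extend each walk, independently, by $9L$ successive epochs with $s=2^j$. Each epoch starts at the walk's current node, and the leader's turns are appended to the walk. Dead walks are skipped.
>    - (b) Let $\ell_j,\ell'_j$ be the local times accumulated so far. Set $Y_j=\mu\sum_u d_u\ell_j(u)\ell'_j(u)$.
> 4. With $Y_{-1}=0$, return $Z=2n\ln\rho\,\sum_{j=0}^I2^j(Y_j-Y_{j-1})$.

For the analysis, imagine that all $L+1$ stages are executed and that both walks then continue until they die. Given $(v,\mu)$, they are independent killed walks from $v$. Thus $0\le Y_0\le\dots\le Y_L\le Y$, with $Y$ as in (6), and these variables are independent of $I$.

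Given $v$, the density of $\mu$ is $1/(2\mu\ln\rho)$ on $[d_v/\rho,\rho d_v]$. Hence every function $\varphi\ge0$ satisfies

$$\mathbb E\varphi(v,\mu)\le\frac1{2n\ln\rho}\int_0^\infty\sum_v\varphi(v,\mu)\,\frac{d\mu}\mu. \tag{8}$$

**Lemma 3.** *Condition on $(v,\mu)$, and put $\Xi:=\mu\sum_u d_u\,g(v,u)\,\psi_u(\mu)$. For $-1\le j\le L$,*

$$\mathbb E(Y-Y_j)\le\frac{2}{\gamma2^j}+\frac1\rho,\qquad \mathbb E(Y-Y_j)^2\le\frac{16\,\Xi}{2^j}+\frac1{\rho^2}.$$

*Proof.* Put $s=2^j$, $\theta=1/(\mu s)$ and $A=\{u:g(v,u)\ge\theta\}$. By (3), $|A|\le s$ and $d_u\le\mu s/\gamma$ on $A$. For $j=-1$, the set $A$ is empty and we take $\ell_{-1}=\ell'_{-1}=0$.

Let $\mathcal E$ be the event that, after stage $j$, one of the walks is alive and has never been outside $A$. For $j=-1$ this event is empty. Otherwise, applying Lemma 2 to the successive epochs gives $\mathbb P(\mathcal E)\le2\cdot2^{-9L}\le\rho^{-8}$. Since $\mu d_u\le c_u^2$, the variable $Y$ is at most the product of the two lifetimes. By Cauchy–Schwarz,

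$$\mathbb E[Y^2\mathbb 1_{\mathcal E}]\le384\gamma^{-4}\rho^{-4}\le\rho^{-2},\qquad \mathbb E[Y\mathbb 1_{\mathcal E}]\le\rho^{-1}. \tag{9}$$

Let $\tilde\ell$ be the local time of the first walk from its first visit outside $A$ onward. Put $S=\mu\sum_u d_u\tilde\ell(u)\ell'(u)$, and define $S'$ by exchanging the walks. Outside $\mathcal E$ we have $\ell-\ell_j\le\tilde\ell$, and likewise for the second walk. Hence $Y-Y_j\le S+S'$ outside $\mathcal E$.

Let $g_A$ be the inverse of the principal submatrix of $\mathbf M_\mu$ on $A$, extended by zeros. It is symmetric, and it gives the expected local times before the first visit outside $A$. Therefore

$$\mathbb E\tilde\ell(u)=g(v,u)-g_A(v,u)=g(u,v)-g_A(u,v)=\mathbb E\,g(X,v)\le\theta,$$

where $X$ is the first state outside $A$, possibly the dead state, of a walk started at $u$.

By (3), it follows that $\mathbb ES\le\mu\theta/\gamma=1/(\gamma s)$. By independence and (5),

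$$\mathbb ES^2\le\mu^2\sum_{u,u'}d_ud_{u'}\cdot2\theta\,g(u,u')\cdot\big(g(v,u)+g(v,u')\big)g(u,u')=\frac{4\,\Xi}{s}.$$

The same bounds hold for $S'$. Combining them with (9) proves the lemma. ∎

**Lemma 4.** *The output of Algorithm 2 satisfies $|\mathbb EZ-F|\le\eta F/4$ and $\mathbb EZ^2=O(L^3nF/\gamma)$.*

*Proof.* Averaging over $I$ gives $\mathbb EZ=2n\ln\rho\cdot\mathbb EY_L$. By (6),

$$2n\ln\rho\cdot\mathbb EY=\sum_v\int_{d_v/\rho}^{\rho d_v}\psi_v(\mu)\,d\mu .$$

By (1) and (2), this differs from $F$ by at most $3n/(\gamma^2\rho)$. Lemma 3 gives $\mathbb E(Y-Y_L)\le3/(\gamma\rho)$. Since $n\le3F$ and $\ln\rho\le\sqrt\rho$,

$$|\mathbb EZ-F|\le\Big(\frac9{\gamma^2\rho}+\frac{18}{\gamma\sqrt\rho}\Big)F\le\frac{\eta F}4 .$$

We next bound $\mathbb E\,\Xi$. If $\mu<\gamma^2d_u$, then $\mu\psi_u(\mu)\le1$ by (2). By (3), such nodes contribute at most $1/\gamma$ to $\Xi$. For the other nodes, use (8), the inequality $\mu\sum_v g(v,u)\le1$, and then (2) with the integral split at $d_u$. Their expected contribution is at most

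$$\frac1{2n\ln\rho}\sum_u\int_{\gamma^2d_u}^\infty d_u\psi_u(\mu)\frac{d\mu}\mu\le\frac1{2n\ln\rho}\sum_u\frac{2z_u\ln(1/\gamma)+1}{\gamma}\le\frac{F+n}{2n\gamma}.$$

Thus $\mathbb E\,\Xi\le5F/(n\gamma)$.

Finally, write $\Delta_j=Y_j-Y_{j-1}\ge0$. Averaging first over $I$ and then applying Lemma 3,

$$\mathbb E\Big(\sum_{j\le I}2^j\Delta_j\Big)^2=\mathbb E\sum_{j,k=0}^L2^{\min\{j,k\}}\Delta_j\Delta_k\le2\sum_{j=0}^L2^j\,\mathbb E(Y-Y_{j-1})^2\le64(L+1)\,\mathbb E\,\Xi+\frac4\rho .$$

Multiplying by $(2n\ln\rho)^2$ completes the proof. ∎

**Lemma 5.** *Algorithm 2 always uses $\tilde O(\gamma^{-1/2})$ rounds. In expectation it uses $\tilde O(1)$ queries and $\tilde O(h)$ work, where $h:=\sqrt{F/(n\gamma)}$.*

*Proof.* There are $O(L^2)$ epochs, each with $\tilde O(\gamma^{-1/2})$ rounds. An epoch at scale $s$ makes at most $pR=\tilde O(s)$ queries, and its stage is executed with probability $1/s$. This proves the first two claims.

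Store the buffers and local times in balanced search trees, and update $Y_j$ with each appended turn. It then suffices to show that an epoch at scale $s$ has $\tilde O(sh)$ turns on average, where the average includes $(v,\mu)$. Note that $h\ge(3\gamma)^{-1/2}$.

If $p\ge2$, the expected number of turns is at most $2p/\gamma\le4s/\sqrt\gamma=O(sh)$.

If $p=1$, the walker takes turns at no more than $R=\tilde O(s)$ distinct nodes. From its first turn at $u$ onward, it takes at most $2z_u$ turns there in expectation, by (3). So the nodes with $z_u\le h$ account for at most $2hR$ turns in expectation.

There are at most $F/h$ other nodes. By line 2(b), a turn at $u$ requires $\mu\ge\gamma d_u/s$. All turns but at most one are moves, and the entire walk from $v$ makes $d_u\,g(v,u)$ moves from $u$ in expectation. By (8) and (3), the expected number of moves from these nodes is at most

$$\frac1{2n\ln\rho}\sum_{u:\,z_u>h}\int_{\gamma d_u/s}^\infty\frac{d_u}{\mu^2}\,d\mu\le\frac{Fs}{nh\gamma}=sh. \qquad∎$$

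### 4.4 Algorithm and Parallel Implementation

The number of samples needed depends on the unknown $F$. Algorithm 3 finds it by halving a guess. Here $C$ is a sufficiently large absolute constant.

> **Algorithm 3: Estimating $F(\gamma)$**
>
> For $f=n/\gamma,\ n/(2\gamma),\ n/(4\gamma),\dots$, as long as $f>n/12$:
>
> 1. Put $r=\lceil CL^3n/(\gamma f\eta^2)\rceil$. In parallel, run $\lceil C\log(L/\delta)\rceil$ groups, each consisting of $r$ independent copies of Algorithm 2.
> 2. Abandon a group, giving it the value $0$, if it is about to exceed $rL^C$ queries or $rL^C\sqrt{f/(n\gamma)}$ work. Otherwise its value is the average of its outputs.
> 3. Let $\hat F$ be the median of the group values. If $\hat F\ge f$, return $\hat F$.
>
> If no guess is accepted, return $0$.

**Theorem 2.** *Let $\gamma\in(0,1]$ and $\eta,\delta\in(0,1/2]$. Algorithm 3 always uses $\tilde O(\gamma^{-1/2})$ rounds,*

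$$\tilde O\big(b\,\eta^{-2}\log(1/\delta)\big)\ \text{queries and}\quad\tilde O\big(\gamma^{-1}\sqrt b\,\eta^{-2}\log(1/\delta)\big)\ \text{work},$$

*with $b=1/\gamma$. With probability at least $1-\delta$, its output is within $\eta F$ of $F$ and the same bounds hold with $b=n/(\gamma F)$.*

*Proof.* There are at most $L$ guesses, so Lemma 5 bounds the rounds. By line 2, a guess $f$ obeys the displayed bounds with $b=n/(\gamma f)$, which lies in $[1,12/\gamma]$.

Suppose that $f>F/4$. By Lemma 5 and Markov's inequality, a group is abandoned with probability at most $1/8$. By Lemma 4 and Chebyshev's inequality, the average of $r$ complete samples is within $(\eta/4)\sqrt{Ff}$ of $\mathbb EZ$ with probability at least $7/8$. Apply Hoeffding's inequality to the groups and a union bound to the guesses. With probability at least $1-\delta$, every guess $f>F/4$ that is tried satisfies

$$|\hat F-F|\le\frac\eta4\big(F+\sqrt{Ff}\big).$$

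On this event, a guess $f>2F$ is rejected, since then $\hat F\le(9/16+1/8)f$. The list of guesses contains one in $(F/4,F/2]$. If reached, it is accepted, since then $\hat F\ge3F/4$. The algorithm therefore stops at some $f\in(F/4,2F]$, which gives both the accuracy and the refined cost. ∎

*Proof of Theorem 1.* We make $O(\log(T/\epsilon))$ calls to Algorithm 3, in two parallel batches, and divide $\delta$ equally among them. Assume that all calls succeed.

We first replace $T$ by a bound that is $O(\mathcal K)$. For each power of two $t\in[1,T]$, estimate

$$\frac{F(1/t)}t=1+\sum_{i\ge2}\frac1{1+t\sigma_i}$$

to relative error $1/20$. Let $T'$ be the least $t$ whose estimate is at most $1.3$, and let $T'=T$ if there is none. Any $t$ that passes has $F(1/t)/t<3/2$, and hence $t>1/\sigma_2$. Any tested $t\ge5\mathcal K$ has $F(1/t)/t\le1.2$, and hence passes. Consequently,

$$\max\{1,1/\sigma_2\}\le T'\le\min\{T,10\mathcal K\}.$$

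We then extrapolate to $\gamma=0$. Put $J=\lceil\log_2(2/\epsilon)\rceil$ and $\gamma_j=j^2/(J^2T')$ for $j=1,\dots,J$. The Lagrange weights for evaluation at zero are

$$a_j=\prod_{k\ne j}\frac{k^2}{k^2-j^2}=\frac{2(-1)^{j-1}(J!)^2}{(J-j)!\,(J+j)!},\qquad|a_j|\le2 .$$

The polynomial interpolating $x\mapsto1/(\sigma+x)$ at these points is

$$\frac1{\sigma+x}\Big(1-\prod_j\frac{\gamma_j-x}{\gamma_j+\sigma}\Big).$$

For $\sigma\ge1/T'$, the product at $x=0$ lies in $[0,2^{-J}]$. Summing over $\sigma_2,\dots,\sigma_n$ gives

$$\Big|\sum_ja_j\big(F(\gamma_j)-1/\gamma_j\big)-\mathcal K\Big|\le\frac{\epsilon\mathcal K}2 .$$

Also, $F(\gamma_j)\le\mathcal K+1/\gamma_j\le(1+10J^2/j^2)\mathcal K$, so $\sum_j|a_j|F(\gamma_j)\le35J^2\mathcal K$. We compute an estimate $\hat F_j$ of each $F(\gamma_j)$ with $\eta=\epsilon/(70J^2)$ and return

$$\hat{\mathcal K}=\sum_ja_j\big(\hat F_j-1/\gamma_j\big).$$

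Its error is at most $\epsilon\mathcal K$.

On every run, successful or not, all calls have $\gamma\ge\gamma_0:=1/(J^2T)$. Theorem 2 then gives the worst-case costs. Finally, $\gamma F(\gamma)$ increases with $\gamma$, and $F(\gamma_0)\ge\mathcal K/2$ because $\gamma_0\le\sigma_2$. Thus $n/(\gamma F(\gamma))\le2J^2\beta$ in every call, which gives the refined costs. ∎

Between rounds, Algorithm 1 moves its walkers sequentially through local memory. With more processors, this computation can also be parallelized.

**Theorem 3.** *Under the assumptions of Theorem 1, $\mathcal K$ can be estimated to relative error $\epsilon$, with probability at least $2/3$, in $\tilde O(\sqrt T)$ time on a parallel random-access machine with $(T/\epsilon)^{O(1)}$ processors and unit-cost arithmetic and draws.*

*Proof.* Run the algorithm with $\delta=1/4$, without abandoning any group, and replace the buffers by tables. The first query to $u$ in an epoch supplies an independent turn outcome for every triple $(u,\text{walker},\text{turn number})$. In each round, a walker advances until it dies or reaches an unqueried node.

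Suppose first that the tables are infinite. Each entry is used at most once, the schedule depends only on earlier turns, and $k_u\le1$. The proofs of Lemmas 1–4, and hence the accuracy guarantee, apply unchanged.

The total numbers of walkers and queries are at most $(T/\epsilon)^{O(1)}$ on every run. By Markov's inequality and a union bound, there is a $t_{\max}=(T/\epsilon)^{O(1)}$ such that, with probability at least $11/12$, no walker takes more than $t_{\max}$ turns. Truncate the tables at $t_{\max}$, and fail if a walker needs more.

There are now polynomially many triples, each with at most one successor. Pointer doubling finds all triples traversed in a round in $O(\log t_{\max})$ parallel steps. Table lookups, local times, averages and medians take polylogarithmic time by parallel sorting and summation. ∎

## 5 LOWER BOUNDS

In this section, we show that the queries and rounds in Theorem 1 are nearly optimal. We allow a stronger query, which returns the entire row $\mathbf W(u,\cdot)$. The algorithm knows $n$ and $T$, and it must work on all connected weighted graphs with $n$ nodes and $1/\sigma_2\le T$. Costs are measured in the worst case.

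Throughout, $T\ge2$ and $\epsilon\le1/16$. An estimate with relative error $\epsilon$ then distinguishes any two values whose ratio is at least $1+3\epsilon$.

**Theorem 4.** *Let $\delta\le1/16$, and let $n$ be sufficiently large in terms of $T,\epsilon,\delta$. Estimating $\mathcal K$ to relative error $\epsilon$ with probability $1-\delta$ requires $\Omega(T\epsilon^{-2}\log(1/\delta))$ queries.*

*Proof.* Take a star with center $o$ and unit edge weights. Independently with probability $\alpha$, give each leaf a self-loop of weight $T-1$. For any $f$ with $\sum_u d_uf(u)=0$,

$$\sum_u d_uf(u)^2\le\sum_u d_u\big(f(u)-f(o)\big)^2\le T\,f^{\mathsf T}(\mathbf D-\mathbf W)f .$$

Hence $1/\sigma_2\le T$.

Let $\nu=\sum_u d_u$. The mean return time to a leaf $u$ is $\nu/d_u$, so the mean hitting time from $o$ to $u$ is $\nu-d_u$. Therefore $\mathcal K=\sum_{u\ne o}d_u(1-d_u/\nu)$, and $\mathcal K/n\to1+\alpha(T-1)$ in probability.

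For $\alpha_0=1/(2T)$ and $\alpha_1=(1+16\epsilon)\alpha_0$, the ratio of these limits is at least $1+16\epsilon/5$. For large $n$, the estimator thus yields a test between $\alpha_0$ and $\alpha_1$ whose two error probabilities are each at most $2\delta$.

A query reveals at most one new Bernoulli variable. After $Q$ queries, the Kullback–Leibler divergence $\kappa$ between the transcript distributions satisfies

$$\kappa\le\frac{Q(\alpha_1-\alpha_0)^2}{\alpha_0(1-\alpha_0)}=O(Q\epsilon^2/T).$$

By the Bretagnolle–Huber inequality [3], the error probabilities of any test sum to at least $e^{-\kappa}/2$. Hence $\kappa\ge\ln(1/(8\delta))$, and the result follows. ∎

For rounds, we compare cycles of lengths $k$ and $2k$. Cycles of different lengths are also used in the lower bounds for spectrum approximation in [10].

**Theorem 5.** *Put $k=\lfloor\frac12\sqrt T\ln\frac1{3\epsilon}\rfloor$. Let $q\ge2$ and $m\ge1$ be integers with $k\ge2q$, and let $n=2km+1$. Suppose that an algorithm estimates $\mathcal K$ to relative error $\epsilon$, with probability at least $2/3$, in $R\le k/(2q)$ rounds. Then it makes more than $m^{1-1/q}/8$ queries.*

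*Proof.* Put $\gamma=1/T$. Arrange $2km$ nodes in cycles of a common length $l\in\{k,2k\}$, with edge weights $(1-\gamma)/2$. Join each of them to a hub by an edge of weight $\gamma$.

The nonzero eigenvalues of $\mathbf I-\mathbf P$ are the numbers $1-(1-\gamma)\cos(2\pi j/l)$ for $0\le j<l$, taken once for each cycle, except that one copy of $\gamma$ is replaced by $1+\gamma$. Thus $1/\sigma_2\le T$.

Define $a>0$ by $\cosh a=1/(1-\gamma)$. Then $a\le2/\sqrt T$, and the Poisson kernel expansion gives

$$\frac1{1-(1-\gamma)\cos x}=\coth a\sum_{t\in\mathbb Z}e^{-a|t|}e^{\mathrm itx}.$$

Averaging over $x=2\pi j/l$, we find that Kemeny's constant equals

$$\mathcal K^{(l)}=2km\coth a\,\coth(al/2)-\Big(\frac1\gamma-\frac1{1+\gamma}\Big).$$

The subtracted term is positive and independent of $l$, so

$$\frac{\mathcal K^{(k)}}{\mathcal K^{(2k)}}\ge\frac{\coth(ak/2)}{\coth(ak)}=1+\frac1{\cosh(ak)}\ge1+e^{-ak}\ge1+3\epsilon .$$

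The algorithm therefore distinguishes the two lengths with probability at least $2/3$.

We hide the length in a parity. Form $m$ blocks, each with $k$ cyclically ordered layers of two nodes. Between consecutive layers, one bit selects the straight or the crossed matching. A block consists of two $k$-cycles if its $k$ bits have even parity, and of one $2k$-cycle otherwise. Choose the bits uniformly, subject either to all blocks being even or to all being odd. Assign names to the non-hub nodes by a uniform permutation.

The hub's row carries no information, and any other query reads two bits. Any $k-1$ bits of a block are uniform in both experiments. The two experiments can thus be coupled to agree until all $k$ bits of some block have been read.

Ignore queries to the hub. Call a queried node a *seed* if its name appeared in no query or answer of an earlier round. Every queried node is within cycle distance $R-1$ of a seed, so each seed accounts for at most $2R$ bits. Reading all bits of a block requires at least $k/(2R)\ge q$ seeds in that block.

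Suppose that there are at most $Q\le m^{1-1/q}/8$ queries. In each round, expose the positions of the seeds one at a time before answering. At most $3Q\le km$ positions are ever exposed, and each seed is uniform among the unexposed positions. It therefore falls in a given block with conditional probability at most $2/m$. The probability that some block receives $q$ seeds is at most

$$m\,(2Q/m)^q\le4^{-q}<1/3 .$$

The transcripts then have total variation distance less than $1/3$, a contradiction. ∎

Taking $q=2$, an algorithm with $o(\sqrt n)$ queries needs more than $k/4$ rounds on large graphs whenever $k\ge4$. If $k<4$, one round is still necessary by the same two-value argument as in Theorem 4. This gives the bound $\Omega(\sqrt T\log(1/\epsilon))$ in Table 1.

## 6 DISCUSSION

The guarantee of [13] is stated for an additive error $\Delta$. To obtain this form, first compute $\hat{\mathcal K}$ with $\epsilon=1/4$, and then apply Theorem 1 with $\epsilon=\min\{1/4,\Delta/(2\hat{\mathcal K})\}$. For $\Delta\le\mathcal K$ and up to logarithmic factors, the resulting work bound is smaller than $n^2T^3/\Delta^2$ by the factor $\beta^{3/2}$. This factor is of order $T^{3/2}$ when $\mathcal K=O(n)$.

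Our algorithm uses two resources that the estimator of [13] does not. It reads the weights $d_u$, and it stores buffers and local times. Reversibility enters essentially through the symmetry of $g$. We do not claim that the work bound is optimal, and the parallel variant of Theorem 3 uses more work than Theorem 1. Our results are theoretical, and we have not optimized the constants or the logarithmic factors.

## 7 CONCLUSION

Given a bound $T$ on the relaxation time and access to stationary weights, Kemeny's constant of a reversible chain can be estimated in $\tilde O(\sqrt T)$ rounds with $\tilde O(T/\epsilon^2)$ queries and $\tilde O(T^{3/2}/\epsilon^2)$ work. The first two bounds are simultaneously optimal, up to logarithmic factors, among algorithms whose cost is independent of the graph size. It remains open whether $\tilde O(T/\epsilon^2)$ work is possible within $\tilde O(\sqrt T)$ rounds.
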